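\documentclass[a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\K}{\mathbb{K}}
\newcommand{\KD}{\mathbb{K}^\Delta}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Dm}{\Diamond}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Intervals of Modal and Contingency Logics:\\ What Kripke Frames Cannot Distinguish}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

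\begin{abstract}
In this paper, we determine the intervals of the lattice of normal modal logics and of the lattice of normal contingency logics: up to isomorphism, they are exactly the distributive algebraic lattices with countably many compact elements. Moreover, all of them occur in the gap between Kripke semantics and neighborhood semantics. Let $L$ be a consistent normal contingency logic other than the least one, or a consistent normal modal logic that is not a union-splitting. Then each of these lattices is isomorphic to an interval whose members are all neighborhood complete and all have the same Kripke frames as $L$. This turns Blok's dichotomy from a theorem about cardinality into one about structure. The main tool is a simulation which maps the polymodal logics whose modalities are bounded by a symmetric one isomorphically onto an interval with top $L$.
\end{abstract}

\section{Introduction}

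Contingency logic has both a Kripke semantics and a neighborhood semantics. In~\cite{Fan}, Fan interprets the non-contingency operator $\Delta$ directly by a neighborhood function, and shows that the minimal logic $\KD$ of Kripke frames is also the logic of the so-called quasi-filter frames. He also exhibits an infinite quasi-filter model with no pointwise equivalent Kripke model. So the two semantics differ on models but agree on the minimal logic. Since one motivation of that work is a doubt about the adequacy of Kripke semantics for contingency, it is natural to ask how much this semantics misses {\em above} the minimal logic.

For standard modal logic, such questions go back to Fine~\cite{Fine}. Call the set of logics with the same Kripke frames as $L$ the {\em spectrum} of $L$. Blok~\cite{Blok} proved that the spectrum of a consistent normal modal logic is a singleton if the logic is a union-splitting, and has the size of the continuum otherwise. This dichotomy has been carried over to neighborhood frames by Chagrova~\cite{Chagrova}, and to wider classes of algebras by Litak~\cite{Litak} and by Holliday and Litak~\cite{HL}. Neighborhood complete logics that are Kripke incomplete were found by Gabbay~\cite{Gabbay} and Gerson~\cite{Gerson}. The dichotomies tell us how many logics a semantics fails to distinguish. Apart from Blok's results on immediate predecessors, they say little about how these logics are ordered.

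We show that they are ordered in every possible way. Let $L$ be a consistent normal contingency logic other than $\KD$, or a consistent normal modal logic that is not a union-splitting. Then every distributive algebraic lattice with countably many compact elements is isomorphic to an {\em interval} inside the spectrum of $L$, all of whose members are neighborhood complete (Thm.~\ref{thm.main}). No other lattice can be an interval of logics, so we also obtain a characterization of these intervals (Thm.~\ref{thm.intervals}). For example, among the logics with the same Kripke frames as $\mathbf{S5}$ there is an interval isomorphic to the whole lattice of normal modal logics. The characterization is a modal counterpart of Je\v{z}ek's theorem on intervals of equational theories~\cite{Jezek}. That theorem does not apply here, since we have only one unary operation on top of a Boolean algebra.

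To obtain an interval, we must account for {\em all} logics between two given ones, and not just construct many of them. The closest earlier result of this kind is due to Kracht and Wolter~\cite{KW}. They proved that Thomason's simulation~\cite{Thomason} maps the normal bimodal logics isomorphically onto an interval of monomodal logics. The top of that interval is one particular logic, that of the irreflexive point, and the simulation depends on variable-free formulas which name the sorts of points. In contingency logic, and likewise above $\mathbf{KD}$, every variable-free formula is equivalent to $\top$ or $\bot$. Our remedy is a finite frame in which {\em any} nontrivial proposition names all points by means of $\Delta$. With it we simulate, directly below each $L$ as above, all polymodal logics whose modalities are bounded by a symmetric one (Thms.~\ref{thm.sim} and~\ref{thm.transfer}). We then realize the required lattices among such polymodal logics.

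\section{Preliminaries}

\subsection{Languages, logics and semantics}

We treat two cases together. In the {\em modal case} the language has one modality $\Box$, with dual $\Dm$, and a {\em logic} is a normal extension of $\K$. In the {\em contingency case} the language has one modality $\Delta$, we write $\nabla$ for $\neg\Delta$, and a {\em logic} is a normal contingency logic. By this we mean a set of formulas that contains the tautologies and
\[\begin{array}{ll}
\Delta\top, & \Delta p\land\Delta q\to\Delta(p\land q),\\
\Delta p\leftrightarrow\Delta\neg p,\qquad & \Delta p\to\Delta(p\to q)\lor\Delta(\neg p\to r),
\end{array}\]
and is closed under modus ponens, substitution and replacement of provable equivalents. The least one is $\KD$. In each case the logics, including the inconsistent one, form a complete lattice under inclusion. The {\em interval} $[L_1,L_2]$ consists of all logics $L'$ with $L_1\subseteq L'\subseteq L_2$.

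In a Kripke model, $\Delta\phi$ holds at a world iff all its successors agree on $\phi$. In a neighborhood model $\lr{S,N,V}$, the formula $\Box\phi$, respectively $\Delta\phi$, holds at $s$ iff the truth set of $\phi$ is in $N(s)$. The neighborhood frames for $\K$ are those in which each $N(s)$ is a filter, and those for $\KD$ are the quasi-filter frames~\cite[Secs.~6 and~8]{Fan}. Thus in the contingency case, `neighborhood complete' means `complete for a class of quasi-filter frames'. A structure {\em refutes} $L$ if some member of $L$ is not valid in it.

Every logic is complete for its {\em algebras}, which are Boolean algebras with an operation for each modality. We identify a frame with the algebra of all its subsets. Up to isomorphism, neighborhood frames are then the algebras whose Boolean reduct is a nontrivial powerset. For normal modalities, such an algebra is a Kripke frame iff its diamonds preserve all unions. We call a Boolean ideal {\em closed} if it is closed under $\Dm$ in the modal case, and under $\nabla$ in the contingency case. Kernels of homomorphisms are closed ideals, and surjective homomorphisms map closed ideals onto closed ideals.

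An element $c$ of a complete lattice is {\em compact} if $c\leq\bigvee X$ implies $c\leq\bigvee X_0$ for some finite $X_0\subseteq X$. The lattice is {\em algebraic} if each element is a join of compact ones. `Countable' includes `finite'.

\subsection{Existing results on spectra}

We use the following results; for (ii) and (iii), see also~\cite[Sec.~10.5]{CZ}.

\begin{theorem}\label{thm.known}\
\begin{enumerate}
\item[(i)] {\rm\cite{Makinson}} Every consistent normal modal logic is valid on the reflexive point or on the irreflexive point.
\item[(ii)] {\rm\cite{Blok}} For every finite rooted cycle-free Kripke frame $\G$, there is a least normal modal logic $\K/\G$ refuted by $\G$. The joins of such logics, including the empty join $\K$, are called {\em union-splittings}.
\item[(iii)] {\rm\cite{Blok}} Every union-splitting has the finite model property and is the only member of its spectrum.
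\item[(iv)] {\rm\cite{Kuhn,FWD}} $\KD$ is the contingency logic of all Kripke frames.
\end{enumerate}
\end{theorem}

Every consistent normal contingency logic is valid on the reflexive point, since $\{0,1\}$, with $\Delta0=\Delta1=1$, is a subalgebra of each of its nontrivial algebras.

\begin{definition}[Exceptional logics]
A logic is {\em exceptional} if it is inconsistent, or is a union-splitting (modal case), or is $\KD$ (contingency case).
\end{definition}

By these facts, the spectrum of an exceptional logic $L$ is $\{L\}$.

\section{Rigid templates}\label{sec.template}

Until the end of Sec.~\ref{sec.transfer}, we fix a non-exceptional logic $L$ and a number $n\geq0$. The logics to be simulated are the normal extensions of the following one.

\begin{definition}[Symmetric bound]
$\Sy_n$ is the least normal logic with diamonds $\Dm_0,\dots,\Dm_n$ that contains $p\to\Box_0\Dm_0p$ and $\Dm_ip\to\Dm_0p$ for all $i\leq n$.
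\end{definition}

Its Kripke frames are the $\F=\lr{Z,R_0,\dots,R_n}$ in which $R_0$ is symmetric and includes each $R_i$. Distance and connectedness in $\F$ refer to $R_0$. The axioms are canonical, so every nontrivial $\Sy_n$-algebra embeds in such a frame. The extensions of $\Sy_n$ cover all logics with a universal modality, and all tense logics (take $\Dm_0p\leftrightarrow\Dm_1p\lor\Dm_2p$).

As in the usual proof of Blok's theorem~\cite{Blok,CZ}, we start from a refutation of $L$ and attach new points beyond the reach of the refuted formula.

\begin{definition}[Seeds]
A {\em seed} is a pair $(\G,C)$, where $\G$ is a Kripke frame refuting $L$ and $C$ is a finite, possibly empty, generated subframe of $\G$, such that
\begin{enumerate}
\item[(i)] $C$ is cycle-free and validates $L$;
\item[(ii)] every world outside $C$ has a successor outside $C$;
\item[(iii)] if $C=\emptyset$, then the reflexive point validates $L$.
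\end{enumerate}
\end{definition}

\begin{proposition}
There is a seed. In the contingency case, there is one with $C=\emptyset$.
\end{proposition}

\begin{proof}
In the contingency case, some Kripke frame refutes $L$ by Thm.~\ref{thm.known}(iv). Adding a loop at each dead end makes it serial and changes no truth value.

In the modal case, let $L_0$ be the join of all logics of the form $\K/\G'$ that are included in $L$. Then $L_0\subsetneq L$, so by Thm.~\ref{thm.known}(iii) some finite frame $\G$ for $L_0$ refutes $L$. Let $C$ consist of the worlds from which no cycle is reachable. Then (ii) holds. If a rooted generated subframe $\G'$ of $C$ refuted $L$, we would have $\K/\G'\subseteq L$, hence $\K/\G'\subseteq L_0$, although $\G'$ validates $L_0$. So (i) holds. If (iii) fails, then the irreflexive point validates $L$ by Thm.~\ref{thm.known}(i), and we add it to $\G$ and $C$ as an isolated world.
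\end{proof}

Fix a seed $(\G,C)$ with $|C|$ {\em as small as possible}. Fix also $\phi_0\in L$, a model on $\G$, and a world where $\phi_0$ is false. This world is outside $C$.

Let $d\geq1$ bound the modal depth of $\phi_0$. We build a finite tree, with all leaves at depth $d$, whose nodes are labelled by worlds outside $C$. The root $r$ is labelled by the chosen world. A node of depth less than $d$ with label $x$ gets finitely many children, and at least two, labelled by successors of $x$ outside $C$. Labels may be repeated. We choose them so that each successor of $x$ outside $C$ agrees with one of them on all subformulas of $\phi_0$.

\begin{definition}[The template]
Add to this tree $n+1$ further trees, the $i$-th consisting of a root $o_i$ and two leaves $(0\leq i\leq n)$. Let $c_2,\dots,c_\ell$ be all the leaves of the resulting forest, and let $H$ be the set of its other nodes. With new points $u,e,c_1$, put
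$$K=\{u,e,c_1,\dots,c_\ell\},\qquad T=K\cup H.$$
The relation $\to$ on $T\cup C$ is given by the following table.
\[\begin{array}{|l|l|}
\hline
\text{point}&\text{successors}\\
\hline
u&\text{all points of }T\cup C\\
e&u,\ e\\
c_1&e,\ c_1\\
c_{j+1}\ (1\leq j<\ell)&u,\ c_j\\
t\in H&\text{its children, and the successors in $C$ of its label, if it has one}\\
t\in C&\text{its successors in }\G\\
\hline
\end{array}\]
\end{definition}

Note that each point of $T$ has at least two successors in $T$, that all of $T\cup C$ is reachable from each point of $T$, and that $o_i\not\to u$.

\begin{definition}[$*$-variation]\label{def.star}
Let $\F=\lr{Z,R_0,\dots,R_n}$ be a Kripke frame for $\Sy_n$. The Kripke frame $\F^*$ has domain $(T\times Z)\cup C$. For each $z$, the set $(T\times\{z\})\cup C$ carries a copy of $\to$. In addition, $(o_i,z)$ sees $(u,z')$ whenever $zR_iz'$.

For an $\Sy_n$-algebra $\fA$ with Boolean reduct $A$, the algebra $\fA^*$ has Boolean reduct $A^T\times\Pow(C)$. The $C$-coordinate of $\Dm((a_t)_{t\in T},Y)$ is computed in $C$. Its coordinate at $s\in T$ is the join of all $a_t$ with $s\to t$, of $1$ if $s$ has a successor in $Y$, and of $\Dm_ia_u$ if $s=o_i$. In the contingency case we retain only the derived operation $\Delta$.
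\end{definition}

The two definitions agree on Kripke frames, and an embedding of $\fA$ in $\F$ induces one of $\fA^*$ in $\F^*$. We call $T\times Z$ the {\em core} of $\F^*$, the set $T\times\{z\}$ the {\em copy} $z$, and $Z_t=\{t\}\times Z$ the {\em slice} $t$. We will often use {\em locality}: the value of a formula of modal depth $k$ on copy $z$ depends only on the valuation on $C$ and on the copies within distance $k$ of $z$.

\begin{proposition}\label{prop.refute}
There is a valuation on $\F^*$, whose values are unions of slices and subsets of $C$, that falsifies $\phi_0$ throughout $Z_r$.
\end{proposition}

\begin{proof}
Evaluate the variables on $C$ as in $\G$, and on the slice of a labelled node as at its label. By induction and the choice of children, a subformula of $\phi_0$ of modal depth at most $d-j$ has the same truth value on the slice of a node of depth $j$ as at its label.
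\end{proof}

In the modal case the core is the truth set of $\gamma=\Dm^{|C|}\top$, and we let $\nabla\chi$ abbreviate $\gamma\land\Dm(\gamma\land\chi)\land\Dm(\gamma\land\neg\chi)$. So in both cases, $\nabla X$ is the set of core points with one core successor in $X$ and another outside $X$. We say that $X$ {\em splits} a copy if it contains some but not all of its points.

\begin{proposition}\label{prop.spread}
Let $X$ be any subset of $\F^*$.
\begin{enumerate}
\item[(i)] $\nabla X$ omits a point of $K\times\{z\}$ for each $z$. Hence it splits every copy that it meets.
\item[(ii)] If $X$ splits copy $z$, then $(u,z)\in\nabla X$, and $\nabla^{2m}X$ splits every copy within distance $m$ of $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The successor sets of $e,c_1,c_2$ are the three two-element subsets of $\{u,e,c_1\}$. In each copy, $X$ is constant on one of them.

(ii) The first claim is clear. By (i), it follows that $\nabla$ preserves the property of splitting a given copy. It remains to show that $\nabla\nabla X$ splits each copy $z'$ with $z'R_0z$. If $\nabla X$ meets copy $z'$, then it splits it, and so does $\nabla\nabla X$. Otherwise $(o_0,z')$ sees $(u,z)\in\nabla X$ and also its own children, which are outside $\nabla X$. Then $\nabla\nabla X$ meets copy $z'$, and so splits it.
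\end{proof}

The next proposition is what replaces variable-free formulas.

\begin{proposition}[Rigidity]\label{prop.rigid}
There are formulas $\tau_t(q)$, for $t\in T$, such that for every $\F$ and every $X$ that splits all copies of $\F^*$, we have $\tau_t(X)=Z_t$.
\end{proposition}

\begin{proof}
We obtain the slices from $X$ by a fixed sequence of applications of $\nabla$ and of Boolean operations relative to the core. By the {\em trace} of a set we mean its intersection with $K\times Z$.

First, consider $\nabla X$ and $\nabla\nabla X$, which cut the core into four possibly empty cells. In any one copy, both sets contain $u$ and omit a point of $K$, by Prop.~\ref{prop.spread}. Since $e$ sees just $u$ and itself, $e\in\nabla\nabla X$ iff $e\notin\nabla X$. Thus $u$ and $e$ are in different cells. Whichever of the two sets contains $e$ omits a point of $K$, and this point is in a third cell. Let $X_0$ be the union of the sets $\nabla Q_1\cap\nabla Q_2\cap\nabla Q_3$, over all choices of three of the four cells. The points of $K\setminus\{u\}$ have only two successors, so $X_0$ has trace $Z_u$.

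Next, let $X_1$ be the complement of $\nabla X_0$, and put
$$X_{j+1}=\nabla X_j\setminus(X_0\cup\dots\cup X_j)\qquad(1\leq j<\ell).$$
The sets $X_1,\dots,X_\ell$ are pairwise disjoint, and the table shows that $X_j$ has trace $Z_{c_j}$. In particular they miss $Z_u$. A core point outside $Z_u$ has at most $\ell-1$ core successors outside $Z_u$, as the forest has $\ell-1$ leaves. Therefore
$$Z_u=\nabla X_1\cap\dots\cap\nabla X_\ell.$$

Now $\nabla Z_u$ consists of the slices $u,e,c_2,\dots,c_\ell$ and of some points $(o_i,z)$. Of the sets $\nabla X_1,\dots,\nabla X_\ell$, a point of $Z_u$ belongs to all, a point $(o_i,z)$ to exactly two, a point of $Z_{c_{j+1}}$ to $\nabla X_j$ only, and a point of $Z_e$ to none. This yields the slices $e,c_2,\dots,c_\ell$.

Finally, suppose we have $Z_t$ for a node $t$ of the forest with parent $s$. Then $\nabla Z_t$ is the union of $Z_s$, $Z_u$ and, if $t=c_j$ with $j<\ell$, also $Z_{c_{j+1}}$. So we have $Z_s$. This gives all slices in $H$, and $Z_{c_1}$ is what is left of the core.
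\end{proof}

Once the slices are available, we can compute in $\F$. For $a\subseteq Z$ and $s\to t$ in $T$,
\begin{equation}\label{eq.move}
Z_s\cap\nabla(\{t\}\times a)=\{s\}\times a,\qquad
Z_{o_i}\cap\nabla(\{u\}\times a)=\{o_i\}\times\Dm_ia.
\end{equation}
Since $T$ is strongly connected, the first equation lets us pass from any $\{t\}\times a$ to $T\times a$.

\section{Simulation below a given logic}

We begin with translations in both directions.

\begin{proposition}\label{prop.trans}
For each $\theta\in L$ one can compute a polymodal formula $\theta^\sharp$, and for each polymodal formula $\psi$ a formula $\psi^\flat\in L$, such that for all $\Sy_n$-algebras $\fA$,
$$\fA^*\vDash\theta\iff\fA\vDash\theta^\sharp,\qquad\quad \fA\vDash\psi\iff\fA^*\vDash\psi^\flat.$$
\end{proposition}

\begin{proof}
There are finitely many ways to choose the $C$-coordinates of the variables of $\theta$. For each of them, the $T$-coordinates of the value of $\theta$ are polymodal terms in the $T$-coordinates of the variables, and its $C$-coordinate is $C$, because $C$ validates $L$. Let $\theta^\sharp$ be the conjunction of all these terms.

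Given $\psi(\bar p)$, by Prop.~\ref{prop.rigid}, (\ref{eq.move}) and induction on $\psi$ we get a formula $\psi^\circ(q,\bar p)$ with the following property. If $V$ is a valuation on $\F^*$ and $V(q)$ splits all copies, then the truth set of $\psi^\circ$ is $T\times a$, where $a$ is the truth set of $\psi$ in $\F$ under $p\mapsto\{z\mid(u,z)\in V(p)\}$. Let $k$ be the modal depth of $\psi^\circ$. Renaming variables so that $\phi_0$ contains none of $q,\bar p$, put
$$\psi^\flat=\phi_0\lor\neg\nabla q\lor\psi^\circ(\nabla^{2k+1}q,\bar p).$$
Then $\psi^\flat\in L$. The equivalence is clear for trivial $\fA$, so let $\fA$ be a subalgebra of a Kripke frame $\F$ for $\Sy_n$.

Suppose $\fA\vDash\psi$, and let $\nabla q$ be true at $(t,z)$ under a valuation in $\fA^*$. By Prop.~\ref{prop.spread}, the value of $\nabla^{2k+1}q$ splits all copies within distance $k$ of $z$. By locality, in evaluating $\psi^\circ$ at $(t,z)$ we may replace this value by a set that splits all copies. Hence the last disjunct is true at $(t,z)$.

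Conversely, suppose $\psi$ fails at $z$ under a valuation $V$ in $\fA$. Interpret each $p$ in $\bar p$ as $T\times V(p)$, interpret $q$ as the slice of a child of $r$, and treat the variables of $\phi_0$ as in Prop.~\ref{prop.refute}. Then all three disjuncts fail at $(r,z)$.
\end{proof}

\begin{definition}[Simulation]
For a normal extension $M$ of $\Sy_n$, let $M^*$ be the intersection of $L$ with the logic of $\{\fA^*\mid\fA\vDash M\}$.
\end{definition}

By Prop.~\ref{prop.trans},
\begin{equation}\label{eq.trans}
M^*=\{\theta\in L\mid\theta^\sharp\in M\},\qquad M=\{\psi\mid\psi^\flat\in M^*\}.
\end{equation}
So $M\mapsto M^*$ is an order embedding into $[\Sy_n^*,L]$. To prove that it is onto, we have to understand arbitrary subalgebras of $\F^*$. By a {\em ball} we mean the union of $C$ and all copies within some finite distance of a given copy.

\begin{proposition}\label{prop.sub}
Let $\F$ be a connected Kripke frame for $\Sy_n$, and let $\fB$ be a subalgebra of $\F^*$ that refutes $L$.
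\begin{enumerate}
\item[(i)] $\fB$ contains all subsets of $C$.
\item[(ii)] For every slice and every ball, some member of $\fB$ agrees with the slice on the ball.
\item[(iii)] The members of any nonzero closed ideal of $\fB$ cover the core.
\item[(iv)] If $\fB$ contains all slices, then $\fB=\fA^*$ for some subalgebra $\fA$ of $\F$.
\item[(v)] In any case, $\fB$ has the same logic as $\fA^*$ for some subalgebra $\fA$ of $\F$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Only the modal case needs an argument. As $C$ is defined by $\neg\gamma$, it is a union of atoms of $\fB$. Identify the points of $C$ that lie in the same atom. Such points see the same atoms, so this is a bounded morphism from $\F^*$ onto a frame $\G'$. The algebra $\fB$ embeds in $\G'$, so $\G'$ refutes $L$. The image $C'$ of $C$ validates $L$ and $\Box^{|C|}\bot$, and is empty only if $C$ is. Hence $(\G',C')$ is a seed. By the minimality of $|C|$, no two points were identified.

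(ii) $\fB$ contains a nonempty proper subset $X$ of the core. Indeed, if $C\neq\emptyset$, take the core points in $\Dm C$; they include $Z_u$ and exclude $Z_e$. If $C=\emptyset$ and there were no such $X$, then $\fB$ would be the algebra of the reflexive point, which validates $L$.

If $X$ splits no copy, then by connectedness there are $z,z'$ with $zR_0z'$ such that $X$ includes copy $z$ and misses copy $z'$. Then $(o_0,z)\in\nabla X$, so $\nabla X$ splits copy $z$. We may therefore assume that $X$ splits some copy. By Props.~\ref{prop.spread} and~\ref{prop.rigid} and locality, $\tau_t(\nabla^{2m}X)$ agrees with $Z_t$ on any given ball once $m$ is large.

(iii) Let $J$ be the ideal. Every point of $\F^*$ is reachable from every core point. So it is enough to show that if $x$ sees $y$ and $y\in Y\in J$, then $x$ lies in a member of $J$. In the modal case, $x\in\Dm Y$. In the contingency case, $x$ has a successor $y'$ in a slice other than that of $y$. By (ii), some $Y'\in\fB$ contains $y$ but not $y'$, and then $x\in\nabla(Y\cap Y')\in J$.

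(iv) By (\ref{eq.move}), the set $A=\{a\mid\{t\}\times a\in\fB\}$ does not depend on $t\in T$, and is a subalgebra of $\F$. Together with (i), this gives the claim.

(v) Let $\fB'$ consist of the subsets of $\F^*$ that agree on each ball with some member of $\fB$. By locality, $\fB'$ is a subalgebra extending $\fB$. A valuation in $\fB'$ that falsifies a formula at a point can be replaced by a valuation in $\fB$ agreeing with it on a large ball, so the two algebras have the same logic. By (ii), item (iv) applies to $\fB'$.
\end{proof}

\begin{proposition}\label{prop.rep}
Let $\fD$ be an algebra for $\Sy_n^*$, and let $x$ be an ultrafilter of $\fD$ containing a value of $\neg\theta$, where $\theta\in L$. Then there are a connected Kripke frame $\F$ for $\Sy_n$, a homomorphism $h$ from $\fD$ onto a subalgebra $\fB$ of $\F^*$, and a core point $w$, such that $w\in h(b)$ iff $b\in x$, for all $b\in\fD$. In particular, $\fB$ refutes $\theta$.
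\end{proposition}

\begin{proof}
Take one variable for each element of $\fD$, interpreted as that element, and let $\Gamma$ be the set of formulas whose value is in $x$. Passing to a substitution instance, we may assume $\neg\theta\in\Gamma$. Each $\chi\in\Gamma$ is satisfiable on some $\F^*$. For otherwise $\theta\lor\neg\chi$ would belong, up to renaming, to $\Sy_n^*$, whereas its value is not in $x$.

Now $\Gamma$ is closed under conjunction. Since $T\cup C$ is finite, an ultraproduct of frames $\F_j^*$ is isomorphic to the $*$-variation of the ultraproduct of the $\F_j$. So by \L o\'s's theorem, $\Gamma$ is true at a point $w$ of a model on some $\F^*$. As $\theta$ fails at $w$, this point is in the core. Passing to the submodel generated by $w$, we may assume that $\F$ is connected.

Let $\fB$ be the algebra of truth sets in this model. It refutes $\theta$. The truth sets of the formulas with value $0$ in $\fD$ form a closed ideal of $\fB$, and none contains $w$. By Prop.~\ref{prop.sub}(iii), all of them are empty. Hence sending the value of each formula to its truth set is a well-defined homomorphism, as required.
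\end{proof}

\begin{theorem}[Simulation Theorem]\label{thm.sim}
Let $L$ be a non-exceptional logic. The map $M\mapsto M^*$ is an isomorphism from the lattice of normal extensions of $\Sy_n$ onto the interval $[\Sy_n^*,L]$.
\end{theorem}

\begin{proof}
Only surjectivity remains. Let $\Sy_n^*\subseteq L'\subseteq L$, and let $M$ be axiomatized over $\Sy_n$ by $\{\theta^\sharp\mid\theta\in L'\}$. Then $L'\subseteq M^*$ by (\ref{eq.trans}). Conversely, let $\theta\in L\setminus L'$, and take an algebra for $L'$ that refutes $\theta$. By Props.~\ref{prop.rep} and~\ref{prop.sub}(v), some $\fA^*$ validates $L'$ and refutes $\theta$. Then $\fA\vDash M$ by Prop.~\ref{prop.trans}, so $\theta\notin M^*$.
\end{proof}

\section{Transfer of completeness}\label{sec.transfer}

By a {\em kind} of frame we mean one of the following: finite Kripke frames, Kripke frames, neighborhood frames. By Def.~\ref{def.star}, if $\fA$ is a frame of some kind, so is $\fA^*$. There is also a converse.

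\begin{proposition}\label{prop.kind}
Let $\fD$ be a frame for $\Sy_n^*$, of one of the three kinds, that refutes $\theta\in L$. Then $\theta$ is refuted in a homomorphic image of $\fD$ of the form $\fA^*$, where $\fA$ is a frame of the same kind.
\end{proposition}

\begin{proof}
Let $S$ be the set of worlds of $\fD$, and let $\theta$ fail at $x\in S$ under some valuation. Apply Prop.~\ref{prop.rep} to the principal ultrafilter of $x$, obtaining $h:\fD\to\fB$ with $h(\{x\})\neq\emptyset$.

First, we show that $\fB$ contains each slice $Z_t$. Let $k$ be the modal depth of $\tau_t$. If $Y=\nabla X$ with $X\in\fB$, then Props.~\ref{prop.spread} and~\ref{prop.rigid} and locality give
$$Y\cap Z_t=Y\cap\tau_t(\nabla^{2k}Y)\in\fB.$$
By Prop.~\ref{prop.sub}(ii), finitely many such $Y$ cover the core points of any ball: let $X$ range over approximations of the slices on a larger ball. So a sequence $Y_0,Y_1,\dots$ of them covers the core. Choose $d_m,b_m\subseteq S$ with $h(d_m)=Y_m$ and $h(b_m)=Y_m\cap Z_t$. Put $d'_m=d_m\setminus\bigcup_{j<m}d_j$ and $b=\bigcup_m(b_m\cap d'_m)$. Since $b\cap d'_m=b_m\cap d'_m$, the set $h(b)$ agrees with $Z_t$ on each $h(d'_m)$, hence on the core. Thus $Z_t\in\fB$, and $\fB=\fA^*$ by Prop.~\ref{prop.sub}(iv). This settles the finite case.

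Second, we show that the Boolean reduct $A$ of $\fA$ is a powerset. Put $S_0=\{y\in S\mid h(\{y\})\neq\emptyset\}$, so that $h$ is injective on $\Pow(S_0)$. For $y\in S$, let $I_y$ be the least closed ideal of $\fD$ containing $\{y\}$. We claim that $\bigcup I_x\subseteq S_0$.

Let $\{y\}\in I_x$. The values of the negations of members of $L$, under all valuations, form a closed ideal of $\fD$. It contains $\{x\}$, hence $\{y\}$. So Prop.~\ref{prop.rep} also applies to $y$, giving $h':\fD\to\fB'$ with $h'(\{y\})\neq\emptyset$. Then $I_x$ is not included in the kernel of $h'$, so $h'(\{x\})\neq\emptyset$. The points of $h'(\{x\})$ falsify $\theta$, and so are in the core. By Prop.~\ref{prop.sub}(iii), the ideal $h'[I_y]$ covers them. Hence some member of $I_y$ meets $\{x\}$, that is, $\{x\}\in I_y$. It follows that $I_y$ is not included in the kernel of $h$, so $y\in S_0$. This proves the claim.

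Since $h[I_x]$ covers the core, so does $h(S_0)$. Therefore, for each $t\in T$ there is $S_t\subseteq S_0$ with $h(S_t)=Z_t$, and $h$ induces a Boolean isomorphism $\Pow(S_t)\cong A$. This settles the neighborhood case.

Finally, let $\fD$ be a Kripke frame $\lr{S,R}$. Under the isomorphisms just found, $\Dm_i$ becomes a map $\Pow(S_u)\to\Pow(S_{o_i})$. In the modal case it is $Y\mapsto S_{o_i}\cap R^{-1}[Y]$. In the contingency case it is $Y\mapsto S_{o_i}\cap\nabla Y$ by (\ref{eq.move}). This is the same map, because $S_{o_i}\subseteq\nabla S_c$ for a child $c$ of $o_i$, so that every world in $S_{o_i}$ has a successor outside $S_u$. Thus each $\Dm_i$ preserves all joins, and $\fA$ is a Kripke frame.
\end{proof}

\begin{theorem}[Transfer Theorem]\label{thm.transfer}
Let $L$ be non-exceptional, let $M$ be a normal extension of $\Sy_n$, and fix one of the three kinds of frame.
\begin{enumerate}
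\item[(i)] $M^*$ has the same frames of this kind as $L$ iff $M$ has no frames of this kind.
\item[(ii)] If $L$ is complete for this kind, then $M^*$ is complete for it iff $M$ is.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq.trans}) and Prop.~\ref{prop.trans}, $\fA\vDash M$ iff $\fA^*\vDash M^*$. So (i) follows from Props.~\ref{prop.refute} and~\ref{prop.kind}.

For (ii), suppose $M$ is complete and $\theta\notin M^*$. If $\theta\notin L$, then a frame for $L$ refutes it. Otherwise some frame $\fA$ for $M$ refutes $\theta^\sharp$, and $\fA^*$ refutes $\theta$. Conversely, suppose $M^*$ is complete and $\psi\notin M$. Then a frame for $M^*$ refutes $\psi^\flat\in L$, and Prop.~\ref{prop.kind} yields a frame for $M$ that refutes $\psi$.
\end{proof}

\section{Logics with a prescribed lattice}\label{sec.lattice}

In this section we fix a distributive algebraic lattice $D$ with countably many compact elements. We realize it as an interval of neighborhood complete extensions of $\Sy_4$ which have no Kripke frames.

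\subsection{Diagrams}

A {\em diagram} is a sequence of disjoint finite sets $V_0,V_1,\dots$ of vertices, called {\em levels}, in which each vertex of $V_i$ is assigned a set of {\em children} in $V_{i+1}$. A set $\Sigma$ of vertices is {\em stable} if for every vertex $v$, we have $v\in\Sigma$ iff some child of $v$ is in $\Sigma$. These are Bratteli diagrams~\cite{Bratteli}. The next proposition is a form of the known representation of distributive semilattices as direct limits of finite Boolean ones~\cite{BM,GW}; we include a proof.

\begin{proposition}\label{prop.diagram}
There is a diagram whose stable sets, under reverse inclusion, form a lattice isomorphic to $D$.
\end{proposition}

\begin{proof}
We label each vertex $v$ by a compact element $\lambda(v)$, and write $\lambda(P)$ for the join of the labels of a set $P$. We shall ensure that:
\begin{enumerate}
\item[(a)] the label of a vertex is the join of the labels of its children;
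\item[(b)] every compact element is a label;
\item[(c)] if $P,Q\subseteq V_i$ and $\lambda(P)\leq\lambda(Q)$, then at some later level all descendants of $P$ are descendants of $Q$.
\end{enumerate}
Start with $V_0=\emptyset$. To {\em continue} a vertex is to give it a new child with the same label. To meet an instance of (b), continue all vertices of the last level and add a vertex with the required label.

To meet an instance of (c), let $P',Q'$ be the sets of descendants of $P,Q$ in the last level. By (a), $\lambda(P')\leq\lambda(Q')$. Take $v\in P'\setminus Q'$. By distributivity and compactness, $\lambda(v)=\bigvee_{y\in Q'}s_y$ for some compact $s_y\leq\lambda(y)$. Form a new level by continuing all vertices except $v$ and adding, for each $y\in Q'$, a common child of $v$ and $y$ with label $s_y$. This preserves (a) and reduces $|P'\setminus Q'|$ by one. Repeat until $P'\subseteq Q'$. There are countably many requirements, so we can meet all of them while producing infinitely many levels.

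For $d\in D$, the set $\Sigma_d=\{v\mid\lambda(v)\not\leq d\}$ is stable by (a). By (b), $d\leq d'$ iff $\Sigma_d\supseteq\Sigma_{d'}$. Now let $\Sigma$ be stable and put $d=\bigvee\{\lambda(v)\mid v\notin\Sigma\}$. Clearly $\Sigma_d\subseteq\Sigma$. If $\lambda(v)\leq d$, then $\lambda(v)\leq\lambda(Q)$ for a finite $Q$ disjoint from $\Sigma$. Pass to descendants in a common level and apply (c). At some level, all descendants of $v$ are then descendants of $Q$, and so are outside $\Sigma$. Hence $v\notin\Sigma$, and $\Sigma=\Sigma_d$.
\end{proof}

\subsection{Words}

Fix such a diagram. We code its paths by nested words, in a manner familiar from symbolic dynamics. Choose pairwise distinct even numbers $k_v$, with $k_v\geq i$ for $v\in V_i$. The {\em name} of $v$ is the word $10^{k_v}1$. For $w\in V_i$ with parents $v_1,\dots,v_s$, where $s\geq0$, define
$$\beta_w=10^{k_w}1\;0^{2i+1}\beta_{v_1}\;\cdots\;0^{2i+1}\beta_{v_s}.$$

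A {\em path} is an infinite sequence of vertices, starting at any level, in which each is followed by one of its children. Along a path, each word sits inside the next at the displayed place. Their union, padded with zeros where it is undefined, gives a sequence in $\{0,1\}^{\mathbb Z}$, unique up to shift. The occurrences of words $\beta_v$ arising in this construction are the {\em blocks} of the sequence, and the level of a block is that of its vertex. Each block lies in a block of the next level, belonging to a child, and blocks of the same level are disjoint.

For a stable set $\Sigma$, let $\Omega_\Sigma$ consist of the sequences of all paths within $\Sigma$, together with a sequence containing a single $1$. Let $\Omega$ be $\Omega_\Sigma$ for the largest stable set $\Sigma$.

\begin{proposition}\label{prop.words}
Let $x\in\Omega$.
\begin{enumerate}
\item[(i)] Each occurrence in $x$ of the name of $v\in V_i$ begins a block $\beta_v$, which has at least $i$ zeros on either side.
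\item[(ii)] Each segment of $x$ of length $i$ with at least two $1$s lies in an occurrence of $0^i\beta_w0^i$ with $w\in V_i$.
\item[(iii)] For stable $\Sigma$, the name of $v$ occurs in a member of $\Omega_\Sigma$ iff $v\in\Sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each gap between consecutive $1$s belongs either to the name of a block, in which case it has even length, or is one of the displayed separators, which have odd length. A block of level $i$ is bordered by separators of higher level or by the infinite padding. This gives (i).

A gap that is not inside a block of level $i$ comes from a block of higher level, and so is longer than $i$. Hence all $1$s of the segment in (ii) lie in one block of level $i$, and (ii) follows from (i).

For (iii), each $v\in\Sigma$ starts a path within $\Sigma$. Conversely, the blocks of such a path belong to its vertices and their ancestors, and these are in $\Sigma$.
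\end{proof}

\subsection{Neighborhood frames}

We now replace each position of a sequence by an infinite column. The column is a neighborhood variant of van Benthem's frame~\cite{vB}, and the reason why it excludes Kripke frames is the one analyzed in~\cite{HL}. Fix a non-principal ultrafilter $U$ on $\omega$.

\begin{definition}[Column frames]
For $x\in\{0,1\}^{\mathbb Z}$, the neighborhood frame $\N_x$ has domain $\mathbb Z\times(\omega\cup\{\infty\})$. The point $(j,a)$ is in {\em column} $j$ and {\em row} $a$. The diamonds are as follows.
\[\begin{array}{lll}
(j,a)\in\Dm_0Y&\text{iff}&Y\text{ meets one of the columns }j-1,\ j,\ j+1\\
(j,a)\in\Dm_1Y&\text{iff}&Y\text{ meets column }j+1\\
(j,a)\in\Dm_2Y&\text{iff}&Y\text{ meets column }j-1\\
(j,a)\in\Dm_3Y&\text{iff}&(j,a)\in Y\text{ and }x_j=1\\
(j,a)\in\Dm_4Y&\text{iff}&(j,b)\in Y\text{ for some }b<a\qquad(a\in\omega)\\
(j,\infty)\in\Dm_4Y&\text{iff}&\{b\in\omega\mid(j,b)\in Y\}\in U
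\end{array}\]
For stable $\Sigma$, let $M_\Sigma$ be the logic of $\{\N_x\mid x\in\Omega_\Sigma\}$. Let $M_{\min}$ be the logic of $\{\N_x\mid x\in\Omega\}$.
\end{definition}

These are normal extensions of $\Sy_4$. The truth of a formula of modal depth $m$ in column $j$ depends only on $x$ and the valuation in the columns $j-m,\dots,j+m$, which we call the {\em window}.

We need some variable-free formulas. The union of the finite rows is defined by $\alpha=\Box_4\bot\lor\Dm_4\Box_4\bot$, and row $a\in\omega$ by $\rho_a=\alpha\land\Dm_4^a\top\land\Box_4^{a+1}\bot$. Using $\Dm_1$ and $\Dm_3\top$, we get a formula $\nu_v$ that is true exactly in the columns where the name of $v$ begins.

\begin{proposition}\label{prop.nokripke}
$M_{\min}$ has no Kripke frames.
\end{proposition}

\begin{proof}
Let $\mu=p\land\alpha\land\neg\Dm_4p$. In each column, $\mu$ is true just at the least finite row where $p$ is true, if there is one. So the following are valid on all $\N_x$:
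$$\Dm_0(\neg\alpha\land\Dm_4\alpha),\qquad p\land\alpha\to\Dm_0\mu,\qquad\neg\alpha\to\neg\Dm_4\mu.$$
Suppose a Kripke frame validates them. By the first, there are worlds $y,y'$ with $yR_4y'$ such that $\alpha$ is false at $y$ and true at $y'$. Make $p$ true at $y'$ only. By the second formula, $\mu$ is true somewhere, hence at $y'$. Then the third fails at $y$.
\end{proof}

\begin{proposition}\label{prop.approx}
If $\psi$ is false at a point of $\N_x$ under some valuation, then it is false there under a valuation in which, on each column, every variable of $\psi$ agrees with a Boolean combination of $\alpha$ and the $\rho_a$.
\end{proposition}

\begin{proof}
Let the {\em type} of a point be the set of subformulas of $\psi$ true at it. In each column, choose $b$ such that all types occurring in finite rows occur below row $b$, and let $\sigma$ be the type occurring on a set of rows in $U$. Reset the variables according to $\sigma$ in all finite rows from $b$ on. The new valuation has the required form.

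By induction on subformulas, the points that were reset now have type $\sigma$, and the other points keep their types. The Boolean cases and the case of $\Dm_3$ are immediate. The operators $\Dm_0,\Dm_1,\Dm_2$ give values constant on columns, depending only on which types occur in each column, and this has not changed. For $\Dm_4\chi$, nothing changes below row $b$. In a finite row from $b$ on, it holds iff $\chi$ holds below row $b$. This is so iff $\Dm_4\chi\in\sigma$, since $\sigma$ originally occurred in infinitely many rows. In row $\infty$ it holds iff $\chi\in\sigma$, both before and after the change.
\end{proof}

\begin{theorem}\label{thm.poly}
The interval $[M_{\min},M_\emptyset]$ consists exactly of the logics $M_\Sigma$ with $\Sigma$ stable, and is isomorphic to $D$.
\end{theorem}

\begin{proof}
By Prop.~\ref{prop.words}(iii), $\neg\nu_v\in M_\Sigma$ iff $v\notin\Sigma$. So $M_\Sigma\subseteq M_{\Sigma'}$ iff $\Sigma\supseteq\Sigma'$. In view of Prop.~\ref{prop.diagram}, it remains to show that every normal logic $M$ in the interval is some $M_\Sigma$. Put
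$$\Sigma=\{v\mid\neg\nu_v\notin M\}.$$
By Prop.~\ref{prop.words}(i), for each $v$ and sufficiently large $N$, the logic $M_{\min}$ contains $\nu_v\to\bigvee_w\Dm_0^N\nu_w$ and all formulas $\nu_w\to\Dm_0^N\nu_v$, where $w$ ranges over the children of $v$. Hence $\Sigma$ is stable.

Let $\psi$ have modal depth $m$, and put $i=2m+1$. We show that $\psi\in M_\Sigma$ iff $\psi\in M$. Both logics are included in $M_\emptyset$, so we may assume $\psi\in M_\emptyset$. Every word with at most one $1$ occurs in the member of $\Omega_\emptyset$. So, by Prop.~\ref{prop.words}(ii):
\begin{quote}
$(\dagger)$ whenever $\psi$ fails at a point of $\N_x$ with $x\in\Omega$, the window lies in an occurrence of $0^i\beta_w0^i$ with $w\in V_i$.
\end{quote}

Suppose $\psi\in M_\Sigma$. Then the vertex $w$ in $(\dagger)$ is never in $\Sigma$, for otherwise the same window would occur in a member of $\Omega_\Sigma$. Thus for sufficiently large $N$,
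$$\psi\lor\bigvee_{w\in V_i\setminus\Sigma}\Dm_0^N\nu_w\ \in\ M_{\min}\subseteq M.$$
Since $\neg\nu_w\in M$ for all $w\notin\Sigma$, we conclude that $\psi\in M$.

Suppose $\psi\notin M_\Sigma$. Then $\psi$ fails at a point of some $\N_x$ with $x\in\Omega_\Sigma$, under a valuation as in Prop.~\ref{prop.approx}. Take $w$ as in $(\dagger)$, and let its name begin in column $j_0$. By Prop.~\ref{prop.words}(iii), $w\in\Sigma$. For each column $j$ of the window, let
$$\kappa_j=\Dm_1^{j_0-j}\nu_w\ \text{ if }j\leq j_0,\qquad\kappa_j=\Dm_2^{j-j_0}\nu_w\ \text{ if }j>j_0.$$
Different occurrences of the name of $w$ begin more than $k_w>2m$ positions apart. So within the window, $\kappa_j$ defines column $j$. For each variable $p$ of $\psi$, let $\chi_{p,j}$ be a Boolean combination of $\alpha$ and the $\rho_a$ that agrees with $p$ on column $j$. Obtain $\psi'$ from $\psi$ by substituting $\bigvee_j(\kappa_j\land\chi_{p,j})$ for each $p$.

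Now consider {\em any} occurrence of the name of $w$ in {\em any} member of $\Omega$. By Prop.~\ref{prop.words}(i), it extends to an occurrence of $0^i\beta_w0^i$. So our window reappears at the same offset, and on it the substituted formulas reproduce the refuting valuation. Hence $\nu_w\to\Dm_0^N\neg\psi'$ belongs to $M_{\min}$ for sufficiently large $N$. If $\psi$ were in $M$, then so would be $\psi'$, and hence $\neg\nu_w$, contrary to $w\in\Sigma$.
\end{proof}

\section{Spectra and intervals}

We can now put the two constructions together.

\begin{theorem}[Structural dichotomy]\label{thm.main}
Let $L$ be a normal modal logic or a normal contingency logic. If $L$ is exceptional, then no other logic has the same Kripke frames. If $L$ is not exceptional, then every distributive algebraic lattice with countably many compact elements is isomorphic to an interval of logics, all of which are neighborhood complete and have the same Kripke frames as $L$.
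\end{theorem}

\begin{proof}
The first claim was noted in the preliminaries. Let $L$ be non-exceptional. The logic of its Kripke frames lies in the spectrum of $L$, so by the first claim it is not exceptional either. We may therefore assume that $L$ is Kripke complete, and in particular neighborhood complete.

Given the lattice $D$, take the interval $[M_{\min},M_\emptyset]$ of Thm.~\ref{thm.poly}. By Thm.~\ref{thm.sim} with $n=4$, the interval $[M_{\min}^*,M_\emptyset^*]$ is isomorphic to $D$ and consists of the logics $M_\Sigma^*$. Each $M_\Sigma$ is neighborhood complete by definition, and has no Kripke frames by Prop.~\ref{prop.nokripke}. Now apply Thm.~\ref{thm.transfer}.
\end{proof}

The next theorem shows that the class of lattices cannot be enlarged.

\begin{theorem}[Characterization of intervals]\label{thm.intervals}
For a lattice $D$, the following are equivalent:
\begin{enumerate}
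\item[(i)] $D$ is isomorphic to an interval of normal modal logics;
\item[(ii)] $D$ is isomorphic to an interval of normal contingency logics;
\item[(iii)] $D$ is distributive and algebraic, and has countably many compact elements.
\end{enumerate}
\end{theorem}

\begin{proof}
Non-exceptional logics exist in both cases. An example is the logic of the reflexive point: it is refuted on the two-element cluster, which validates $\KD$ and every $\K/\G$. So (iii) implies (i) and (ii) by Thm.~\ref{thm.main}.

Conversely, both lattices of logics are algebraic, and their compact elements are the countably many finitely axiomatizable logics. They are distributive, since each is dual to the lattice of subvarieties of a congruence distributive variety~\cite{Jonsson}. These properties pass to an interval $[a,b]$, whose compact elements are the joins $a\lor c$ with $c\leq b$ compact.
\end{proof}

\begin{corollary}
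The spectrum of any non-exceptional logic contains an interval isomorphic to the lattice of all normal modal logics, and one isomorphic to the lattice of all normal contingency logics. Hence every spectrum, in either language, is isomorphic to a convex subset of it.
\end{corollary}

Taking $D=\Pow(\omega)$ in Thm.~\ref{thm.main}, we also see how special the minimal logic studied in~\cite{Fan} is.

\begin{corollary}
$\KD$ is the only consistent normal contingency logic that is singled out by its Kripke frames. Every other one shares its Kripke frames with $2^{\aleph_0}$ logics that are complete for quasi-filter frames.
\end{corollary}

\section{Conclusion and Discussions}

We characterized the intervals of the lattices of normal modal logics and of normal contingency logics, and showed that each spectrum is either a singleton or contains all of them, realized by neighborhood complete logics. The proof combined a simulation that can be placed below any non-exceptional logic with a coding of lattices by binary sequences. The weakness of the contingency language turned out to be no obstacle, since on the template one contingent proposition is enough to name every point.

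Several questions remain. Our simulation needs a symmetric bound, which is what lets the names propagate from one copy to the next. We do not know whether every non-exceptional logic is the {\em top} of an interval isomorphic to the lattice of all normal bimodal logics. Also, the template is neither reflexive nor transitive. So even when $L$ extends $\mathbf{KT}$ or $\mathbf{K4}$, the intervals that we construct lie outside the lattices of extensions of these logics, and our results do not determine the intervals there. Finally, Thm.~\ref{thm.intervals} concerns arbitrary intervals. It would be interesting to characterize those that consist of all extensions of a single logic.

\begin{thebibliography}{99}

\bibitem{vB} J.~van Benthem. Syntactic aspects of modal incompleteness theorems. {\em Theoria}, 45:63--77, 1979.

\bibitem{Blok} W.~J. Blok. On the degree of incompleteness of modal logics and the covering relation in the lattice of modal logics. Report 78-07, University of Amsterdam, 1978. Abstract in {\em Bulletin of the Section of Logic}, 7(4):167--175, 1978.

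\bibitem{Bratteli} O.~Bratteli. Inductive limits of finite dimensional $C^*$-algebras. {\em Transactions of the American Mathematical Society}, 171:195--234, 1972.

\bibitem{BM} S.~Bulman-Fleming and K.~McDowell. Flat semilattices. {\em Proceedings of the American Mathematical Society}, 72:228--232, 1978.

\bibitem{CZ} A.~Chagrov and M.~Zakharyaschev. {\em Modal Logic}. Oxford University Press, 1997.

\bibitem{Chagrova} L.~Chagrova. On the degree of neighborhood incompleteness of normal modal logics. In {\em Advances in Modal Logic}, volume~1, pages 63--72. CSLI Publications, 1998.

\bibitem{Fan} J.~Fan. Neighborhood contingency logic: A new perspective. arXiv preprint, February 2018.

\bibitem{FWD} J.~Fan, Y.~Wang, and H.~van Ditmarsch. Contingency and knowing whether. {\em The Review of Symbolic Logic}, 8(1):75--107, 2015.

\bibitem{Fine} K.~Fine. An incomplete logic containing S4. {\em Theoria}, 40:23--29, 1974.

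\bibitem{Gabbay} D.~M. Gabbay. A normal logic that is complete for neighborhood frames but not for Kripke frames. {\em Theoria}, 41:148--153, 1975.

\bibitem{Gerson} M.~Gerson. An extension of S4 complete for the neighbourhood semantics but incomplete for the relational semantics. {\em Studia Logica}, 34:333--342, 1975.

\bibitem{GW} K.~R. Goodearl and F.~Wehrung. Representations of distributive semilattices in ideal lattices of various algebraic structures. {\em Algebra Universalis}, 45:71--102, 2001.

\bibitem{HL} W.~H. Holliday and T.~Litak. Complete additivity and modal incompleteness. {\em The Review of Symbolic Logic}, 12(3):487--535, 2019.

\bibitem{Jezek} J.~Je\v{z}ek. Intervals in the lattice of varieties. {\em Algebra Universalis}, 6:147--158, 1976.

\bibitem{Jonsson} B.~J\'onsson. Algebras whose congruence lattices are distributive. {\em Mathematica Scandinavica}, 21:110--121, 1967.

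\bibitem{KW} M.~Kracht and F.~Wolter. Normal monomodal logics can simulate all others. {\em The Journal of Symbolic Logic}, 64(1):99--138, 1999.

\bibitem{Kuhn} S.~Kuhn. Minimal non-contingency logic. {\em Notre Dame Journal of Formal Logic}, 36(2):230--234, 1995.

\bibitem{Litak} T.~Litak. Stability of the Blok theorem. {\em Algebra Universalis}, 58:385--411, 2008.

\bibitem{Makinson} D.~Makinson. Some embedding theorems for modal logic. {\em Notre Dame Journal of Formal Logic}, 12:252--254, 1971.

\bibitem{Thomason} S.~K. Thomason. Reduction of tense logic to modal logic I. {\em The Journal of Symbolic Logic}, 39(3):549--551, 1974.

\end{thebibliography}

\end{document}
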